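\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\xs}{x^{\star}}
\newcommand{\vs}{v^{\star}}
\newcommand{\js}{j_{\star}}
\newcommand{\ngl}{\mathrm{negl}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Cost of Structured Corruption in\\ Non-Linear Measurements}
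\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A structured signal is observed through $m$ Gaussian measurements, which pass through an unknown non-linear link and are then corrupted by a vector from a convex set. With a linear link, the corruption uses up as many measurements as its effective dimension and leaves the other $r$ for the signal. We show that, with a non-linear link, the information in the $j$th power of the clean output is worth $m(r/m)^j$ measurements. Up to logarithmic factors, this gives a statistical and a computational threshold for every sub-Gaussian link, including those for which the Lasso fails. The computational threshold is read off a Newton polygon of the link, and passes from the generative exponent to the information exponent as the corruption grows. The recovery guarantees hold for every closed convex corruption set. For sparse or unstructured signals they are matched, in the worst case over such sets, by an information-theoretic lower bound and by a lower bound for low-degree polynomial estimators.
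\end{abstract}

\section{Introduction}

Suppose that a structured signal $\xs\in\R^n$ and a structured corruption $\vs\in\R^m$ are observed through
\[
y=\Phi\xs+\vs,
\]
where $\Phi\in\R^{m\times n}$ is Gaussian. The theory of corrupted sensing \cite{FM,MT,ALMT} rests on an additive law: if signal and corruption have effective dimensions $s$ and $\Delta$, then about $s+\Delta$ measurements separate them. In other words, the corruption leaves $r=m-\Delta$ measurements for the signal.

Building on the analysis of the non-linear Lasso by Plan and Vershynin \cite{PV}, Sun, Cui and Liu \cite{SCL} asked when the separation survives an unknown non-linearity. Their model is
\begin{equation}\label{model}
y_i=f_i(\ip{\Phi_i}{\xs})+\vs_i,\qquad i=1,\dots,m,
\end{equation}
where the $f_i$ are independent copies of an unknown, possibly random, link $f$. (We absorb their factor $\sqrt m$ into $\vs$.) They proved that an extended Lasso estimates $\mu\xs$ with error of order $\sqrt{(s+\Delta)/m}$, where $\mu=\E[gf(g)]$ and $g\sim\cN(0,1)$. This bound says something about $\xs$ only if $\mu\ne0$ and $\Delta$ is a small fraction of $m$.

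The two restrictions interact. Without corruption, the remedy for a poorly correlated link is to transform each $y_i$, for instance by squaring it, before correlating with $\Phi_i$. A dense corruption obstructs this remedy. Transforming first destroys the structure of $\vs$, while removing $\vs$ first mixes the measurements together. The difficulty appears in simple situations:
\begin{itemize}
\item Interference: the output of a non-linear device is jammed in all but $r$ frequencies.
\item Aggregation: only $r$ group totals of the responses are reliable, so $\vs$ sums to zero on each group and is otherwise arbitrary.
\end{itemize}

This paper finds the law that replaces additivity. Put $\delta=r/m$. If $f(g)^j$ correlates with the $k$th Hermite polynomial of $g$, then the corrupted data are worth $m\delta^j$ samples of that correlation. We prove this for an arbitrary convex corruption set, through a randomized substitute for the $j$th power of the projection residual, and we show that the exponent $j$ cannot be improved. Two consequences are that the additive law can fail for every estimator, and that corruption can open a polynomial statistical--computational gap for a link that otherwise has none.

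The closest earlier work concerns independent samples. The \emph{information exponent} \cite{DH,BGJ} governs learning by correlational queries \cite{DLS}. The \emph{generative exponent} of Damian et al.\ \cite{DPLB} governs statistical query and low-degree algorithms; see \cite{TR,CWLYW} for sparse signals. Hermite coefficients of powers of the link appear in analyses of gradient descent \cite{LOSW,TME}. They also define the \emph{noise sensitivity exponent} of Defilippis et al.\ \cite{DKLM} for strong white noise, which we discuss in Remark~\ref{rem:exp}. Sums of non-linear measurements are treated by Lasso methods in \cite{GJ}, and a small fraction of contaminated samples with non-monotone links in \cite{DCB}. To our knowledge, neither threshold was known for model \eqref{model}.

Our setting is as follows.
\begin{itemize}
\item Measurements: the rows $\Phi_i\sim\cN(0,I_n)$ are independent of each other and of the $f_i$, and $\|\xs\|_2=1$. We write $g_i=\ip{\Phi_i}{\xs}$ and $\xi_i=f_i(g_i)$.
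\item Link: as in \cite{SCL}, $\xi_1$ is centered with sub-Gaussian norm $\psi$. It is not independent of $g_1$. The law of $f$ stays fixed as the dimensions grow.
\item Signal: $\xs$ lies in a known closed cone $\cS=-\cS$, which need not be convex.
\item Corruption: $\vs$ is a fixed point of a known closed convex set $\cV$. If $\cV$ is invariant under translation by a subspace, any vector of that subspace may be added to $\vs$, even one that depends on $\Phi$ and the $f_i$.
\end{itemize}

\section{Preliminaries}

Throughout, $\ell=\log(mn)$. The constants $C,c$ and those in $O(\cdot)$ may change between occurrences. They depend only on the law of $f$ and on the integer $J$ of Section~\ref{sec:main}. A quantity is \emph{negligible}, written $\ngl$, if its expected absolute value is $O(e^{-c\ell^2})$. This property survives multiplication by fixed powers of $mn$.

\subsection{Convex Geometry}

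Let $z$ be a standard Gaussian vector and $\omega_1(K)=\E\sup\{\ip zh:h\in K,\ \|h\|_2\le1\}$. We measure the signal set by a number $s\in[1,n]$ such that $\omega_1(\cS-\cS)^2\le Cs\ell$. The $s$-sparse vectors satisfy this, and $s=n$ covers unstructured signals.

We measure the corruption by its \emph{residual dimension}
\begin{equation}\label{rdef}
r(\cV,\vs)=\sup_{\tau\ge1}\ \tau^{-4}\,\E\dist^2(\vs+\tau z,\cV)\in[0,m].
\end{equation}
Let $\Pi_K$ denote a nearest-point map onto $K$. Let $\cD$ be the closed tangent cone of $\cV$ at $\vs$, with statistical dimension $\Delta=\E\|\Pi_{\cD}z\|_2^2\le\omega_1(\cD)^2+1$ \cite{ALMT}. Taking $\tau=1$ in \eqref{rdef} gives
\[
r(\cV,\vs)\ge m-\Delta ,
\]
with equality for subspaces. Larger values of $\tau$ handle interior points: if $\cV$ has diameter at most $R\sqrt m$ with $R\ge1$, then $r(\cV,\vs)\ge cm/R^2$. In the recovery guarantees, $r=\delta m$ is any positive lower bound on \eqref{rdef}.

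We use the following standard properties. If $K$ is closed and convex and $0\in K$, then $U=\mathrm{Id}-\Pi_K$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\dist^2(\cdot,K)$. Almost everywhere, its Jacobian is symmetric with spectrum in $[0,1]$. Thus $U_i$ is nondecreasing in the $i$th coordinate, and
\begin{equation}\label{proj}
\ip{U(\zeta)}{\zeta}\ge\|U(\zeta)\|_2^2,\qquad \|\nabla U_i\|_2^2\le\partial_iU_i\quad\text{a.e.}
\end{equation}

\subsection{High-Dimensional Probability}

The orthonormal Hermite polynomials are denoted by $h_k$, and their products by $H_\alpha$. For a function $X$ of a standard Gaussian vector, $X^{(k)}$ is the part of its Hermite expansion of degree $k$.

\begin{fact}[Hypercontractivity, {\cite[Ch.~5]{Janson}}]\label{hyper}
For $p\ge2$, $\|X\|_{L^p}^2\le\sum_k(p-1)^k\|X^{(k)}\|_{L^2}^2$. In particular, a polynomial of degree at most $J$ satisfies $|X|\le\ell^J\|X\|_{L^2}$ except with negligible probability.
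\end{fact}

\subsection{A Useful Tool}

The next inequality is a discrete form of the second-order Stein bound; compare \cite{BZ}.

\begin{fact}\label{stein}
Let $Y_1,\dots,Y_m$ be square-integrable functions of $m$ independent random elements. Let $\E_i$ and $\Var_i$ act on the $i$th element only. Then
\[
\E\Big(\sum_i(Y_i-\E_iY_i)\Big)^2\le\sum_i\E Y_i^2+\sum_{i\ne l}\E\Var_l(Y_i).
\]
\end{fact}
\begin{proof}
The operators $\mathsf D_i=\mathrm{Id}-\E_i$ are commuting orthogonal projections. Hence
$\E[\mathsf D_iY_i\,\mathsf D_lY_l]=\E[\mathsf D_i\mathsf D_lY_i\ \mathsf D_i\mathsf D_lY_l]\le\frac12\E(\mathsf D_lY_i)^2+\frac12\E(\mathsf D_iY_l)^2$. Sum over $i$ and $l$.
\end{proof}

\section{Main Results}\label{sec:main}

The link enters through the non-linearity parameters
\[
c_{jk}=\E[f(g)^jh_k(g)],\qquad \cA=\{(j,k):j,k\ge1,\ c_{jk}\ne0\}.
\]
The first of them is $c_{11}=\mu$. The set $\cA$ is nonempty: otherwise $\E[e^{\mathrm itf(g)}\mid g]$ would be constant for every $t$, and $f(g)$ would be independent of $g$. The coordinatewise minimal points of $\cA$ form a finite set $\cA_0$. Let $J$ be an upper bound on their coordinates. Our estimators know nothing about $f$ except $J$. Define the \emph{Newton polygon} of the link and its smallest abscissa by
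\[
\cP=\conv(\cA_0)+[0,\infty)^2,\qquad \js=\min\{j:(j,k)\in\cA\}.
\]
Let $d=\min(n,s^2)$ if $\cS$ is the set of $s$-sparse vectors, and $d=n$ otherwise. Put
\begin{equation}\label{Gamma}
\Gamma=\max_{(j,k)\in\cP}\frac{m\,\delta^{\,j}}{N(k)},\qquad
N(k)=\begin{cases}s^{2-k}d^{\,k-1},&1\le k\le2,\\ d^{\,k/2},&k\ge2.\end{cases}
\end{equation}
The maximum runs over all real points of $\cP$. Since $N(k)\ge s$, we have $\Gamma\le m\delta^{\js}/s$.

We show that the computational threshold is $\Gamma\approx1$ and the statistical threshold is $m\delta^{\js}\approx s$.

\begin{theorem}[Efficient recovery]\label{thm:alg}
There are constants $C_0,C$ and a randomized algorithm, using $(mn)^{C}$ arithmetic operations and projections onto $\cS$ and $\cV$, with the following property. If $\Gamma\ge\ell^{C_0}$, then its output satisfies
\begin{equation}\label{rate}
\min_{\pm}\|\hat x\pm\xs\|_2\le\ell^{C}\sqrt{\frac{s}{m\,\delta^{\js}}}\le\frac1\ell
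\end{equation}
with probability at least $1-C/\ell$. The algorithm does not need to know $r$.
\end{theorem}

\begin{theorem}[Recovery by exhaustive search]\label{thm:stat}
If $m\delta^{\js}\ge\ell^{C_0}s$, then an estimator with unrestricted running time satisfies \eqref{rate} with probability at least $1-C/\ell$.
\end{theorem}

For the converse, let $\cS$ be the set of $s$-sparse vectors, where $s$ divides $n$. Split the first $d$ coordinates into $s$ groups of equal size. Draw $\xs$ by placing, independently in each group, one entry $\pm s^{-1/2}$ with uniform sign and position.

Fix $\delta\in(0,1]$ and $1\le L\le1/\delta$. Let $P$ be an orthogonal projector on $\R^m$ whose diagonal entries all equal $1/L$, so that its rank is $B=m/L$. Let $\sigma_0$ be a large absolute multiple of $\max(1,\psi)$, and put $\sigma=\sigma_0/\sqrt{\delta L}$. With an independent $\eta\sim\cN(0,I_m)$, set
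\begin{equation}\label{hard}
\cV=\{v:\|Pv\|_2\le2\sigma\sqrt B\},\qquad \vs=\sigma P\eta-(I-P)\xi,\qquad y=P(\xi+\sigma\eta).
\end{equation}
The set $\cV$ is invariant under $\ker P$, and $\vs\in\cV$ with probability at least $1-e^{-\delta m/2}$. On this event, taking $\tau=8\sigma$ gives
\[
r(\cV,\vs)\ge\tau^{-4}(\tau-4\sigma)^2B=\delta m/(256\sigma_0^2).
\]
So, conditionally on $\eta$, Theorems~\ref{thm:alg} and~\ref{thm:stat} apply to \eqref{hard} with $\delta$ changed by a constant factor.

\begin{theorem}[Lower bounds]\label{thm:low}
In model \eqref{hard}, the following hold.
\begin{enumerate}
\item[(a)] Every matrix-valued estimator $F(\Phi,y)$ satisfies
\[
\E\|F-\xs{\xs}^T\|_F^2\ge1-C/s-Cm\delta^{\js}/s .
\]
\item[(b)] Let $P$ average over disjoint blocks of size $L$, and let $D\ge1$. Suppose that the entries of $F$ are polynomials of degree at most $D$ in $\Phi$, with coefficients that are arbitrary measurable functions of $y$. Then
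\[
\E\|F-\xs{\xs}^T\|_F^2\ge1-C/s-CD^C\,\Gamma .
\]
\end{enumerate}
\end{theorem}

The estimator $F=0$ has error $1$. Thus, as $s\to\infty$, part (a) matches Theorem~\ref{thm:stat}, and part (b) with polylogarithmic $D$ matches Theorem~\ref{thm:alg}, both up to logarithmic factors. Bounds of type (b) are standard evidence of computational hardness \cite{SW}, but they do not cover all polynomial-time algorithms. Both bounds concern the worst corruption set with a given $r$. Particular sets, such as coordinate subspaces, can be easier.

\begin{remark}[Relation to corrupted sensing]
If $L=1/\delta$, then $\sigma$ is a constant and the noise can be absorbed into the link. By the binomial formula, this does not change $\cA_0$. The corruption in \eqref{hard} then lies in a known subspace of dimension $\Delta=m-r$. Band-limited interference is covered by part (a), and aggregation by both parts. Up to logarithmic factors in the last term, the additive law therefore becomes
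\[
m\ \ge\ \Delta+m^{1-1/\js}\,s^{1/\js}.
\]
It keeps its linear form exactly when $\E[f(g)\mid g]$ is not constant.
\end{remark}

\begin{remark}[Relation to the extended Lasso]
If $\mu\ne0$, then $\Gamma=r/s$ and the error in \eqref{rate} is at most $\ell^C\sqrt{s/(m-\Delta)}$. Unlike the bound in \cite{SCL}, this can tend to zero when $\Delta/m\to1$. For example, let $\cV$ be the $\ell_1$ ball of radius $\|\vs\|_1$, and let $\vs$ have $\alpha m$ zero entries. Testing $z$ against a subgradient gives $r(\cV,\vs)\ge2\alpha^2m/\pi$. The error is then $\ell^C\sqrt{s/(\alpha^2m)}$, as in linear regression with oblivious outliers \cite{DNS}.

We concentrate on the signal because the corruption can be estimated without $\Phi$. Indeed, $\|\Pi_\cV y-\vs\|_2\le\sup\{\ip\xi h:h\in\cD,\|h\|_2\le1\}$, whose mean is at most $C\psi\,\omega_1(\cD)$ by the majorizing measure theorem \cite{Ver}. This is the order obtained in \cite{SCL}.
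\end{remark}

\begin{remark}[Relation to known exponents]\label{rem:exp}
The least $k$ in $\cA$ is the generative exponent $k_{\rm gen}$. If $\delta\ge c$, then $\Gamma\asymp m/N(k_{\rm gen})$, which gives the thresholds known without corruption \cite{DPLB,CWLYW}. So a corruption of dimension $0.99m$ costs at most logarithmic factors, for every link.

The least $k$ with $c_{1k}\ne0$, if there is one, is the information exponent $k_{\rm inf}$. Every point of $\cP$ has $k\ge k_{\rm inf}-J(j-1)$. Hence $\Gamma=r/N(k_{\rm inf})$ once $\delta\le n^{-J}$. Under heavy corruption, the information exponent is thus a barrier even for low-degree estimators that may process $y$ arbitrarily.

The least $j$ with $c_{j2}\ne0$ is the exponent of \cite{DKLM}. That paper treats even links, unstructured signals and white noise of variance $1/\delta$, letting $\delta\to0$ after $m,n\to\infty$ proportionally. It finds the threshold $m\delta^j\asymp n$ for message passing, and the statistical threshold $m\delta\asymp n$. These correspond to the row $k=2$ and the column $j=1$ of $\cP$ in the case $L=1$ of \eqref{hard}.
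\end{remark}

\begin{remark}[Examples]
For $s=n$, the required residual dimension $r$ is as follows, up to logarithmic factors.
\begin{center}
\begin{tabular}{llll}
\toprule
$f(t)$&$\cA_0$&statistical&computational\\
\midrule
$\operatorname{sign}t$&$(1,1)$&$n$&$n$\\
$|t|-\sqrt{2/\pi}$&$(1,2)$&$n$&$n$\\
$\pm t$ (random sign)&$(2,2)$&$\sqrt{mn}$&$\sqrt{mn}$\\
$\sin t-e^{-1/2}t$&$(1,3),(2,2),(3,1)$&$n$&$\min(\sqrt{mn},\,n^{3/2})$\\
\bottomrule
\end{tabular}
\end{center}
The second and third links carry the same information when there is no corruption. The fourth has no gap when $r=m$, so its gap is caused by the corruption.
\end{remark}

\section{Proofs of Main Results}

The proofs rest on three lemmas. The first, which is the main step, turns corrupted measurements into usable labels. Let $\res(y)=y-\Pi_\cV y$ and $[t]_\pm=\max(\pm t,0)$. Given $\tau,w>0$ and $j\le J$, draw $z\sim\cN(0,I_m)$ and independent shifts $T_1,\dots,T_m$. Each $T_i$ is a sum of $j-1$ independent exponential variables of mean $w$, so $T_i=0$ if $j=1$. Define
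\begin{equation}\label{labels}
b_i=b_i^++(-1)^jb_i^-,\qquad b_i^\pm=\tau^{-1}\big[\res_i(y+\tau z\mp\tau T_ie_i)\big]_\pm .
\end{equation}
For $j=1$ this is the rescaled residual. For larger $j$, the random shift imitates a $j$th power, while keeping enough monotonicity for the analysis. The labels do not change if $y$ is translated along a subspace that leaves $\cV$ invariant. We may therefore treat $\vs$ as fixed.

\begin{lemma}\label{lem:labels}
There is a constant $C_1$ with the following property. Let $r\ge\ell^{C_1}$, and let $I$ contain each index independently with probability $1/\lceil\ell\rceil$. There are non-random powers of two $\tau,w\in[1,m]$ such that, for each $(j,k)\in\cA_0$ with $m\delta^j\ge\ell^{C_1}$,
\[
\Big(\sum_{i\in I}b_ih_k(g_i)\Big)^2\ge\ell^{-C_1}\,m\delta^j\,\|b\|_2^2>0
\]
with probability at least $1-C\ell^{-2}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:labels}.\end{proof}

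The second lemma is a converse for one block. Let $L\le1/\delta$ be a positive integer, and put
\[
Y=S+\eta_0,\qquad S=\frac{\sqrt\delta}{\sigma_0}\sum_{i\le L}\xi_i,\qquad\eta_0\sim\cN(0,1)\text{ independent}.
\]
Let $R_Y$ be the conditional density of $(g_1,\dots,g_L)$ given $Y$, relative to the standard Gaussian measure. With norms taken under that measure, set
\[
\Lambda_k(Y)=\|R_Y^{(k)}\|_{L^2}^2,\qquad \chi(Y)=\|1/R_Y\|_{L^2}\ge1,\qquad\Psi(\rho)=\max_{(j,k)\in\cA_0}\delta^j\rho^k .
\]
Note that $\delta^j\rho^k\le\Psi(\rho)$ for all $(j,k)\in\cP$ and $0<\rho\le1$.

\begin{lemma}\label{lem:block}
For $0<\rho\le1$, we have $\sum_{k\ge1}\rho^k\,\E[\chi(Y)\Lambda_k(Y)]\le CL\Psi(\rho)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:block}.\end{proof}

The third lemma bounds the joint cumulants $\kappa$ of the prior. Cumulants of tensors are taken entrywise.

\begin{lemma}\label{lem:cum}
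Let $x$ follow the prior of Theorem~\ref{thm:low}. Let $k_1,\dots,k_p\ge1$ have sum $K$, and let $d^{-1/2}\le\rho\le s/d$. Then
\[
\|\kappa(x^{\otimes2},x^{\otimes k_1},\dots,x^{\otimes k_p})\|_F^2\le(3K)^{12K}\rho^{K+2}(d\rho^2)^{-p}.
\]
\end{lemma}
\begin{proof}
An entry is indexed by $K'=K+2$ coordinates. Suppose that $a$ of them are distinct and that they meet $u\le a$ groups. By sign symmetry, the entry vanishes if some group occurs exactly once. By independence, it vanishes if the hypergraph formed on these groups by the $p+1$ arguments is disconnected. So a nonzero entry has $u\le u_0=\min(K'/2,K'-p)$.

The formula for cumulants in terms of moments bounds the entry by $K'^{K'}s^{-K'/2}(s/d)^a$ in absolute value. There are at most $K'^{2K'}$ patterns of coincidences among coordinates and groups, and each is realized by at most $s^u(d/s)^a$ entries. Since $s\le d\le s^2$, the squared norm is at most
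\[
K'^{4K'}s^{-K'}(s^2/d)^{u_0}.
\]
The inequality $s^{-K'}(s^2/d)^{u_0}\le\rho^{K'}(d\rho^2)^{-p}$ holds at $\rho=d^{-1/2}$ because $u_0\le K'/2$, and at $\rho=s/d$ because $u_0\le K'-p$. Its right side is monotone in $\rho$, so it holds in between. Finally, $K'\le3K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

We feed the labels \eqref{labels} to a power iteration that uses partial traces \cite{HSSS,DPLB} and projections \cite{PVY}. We may assume that $\ell$ is large. The constants $C$ below do not depend on $C_0$.

\textbf{Step 1: The algorithm.}
Assign each measurement independently to one of $\lceil\ell\rceil$ batches, uniformly at random. Compute the labels for all $j\le J$ and all powers of two $\tau,w\in[1,m]$. For a unit vector $u$ and integers $k\le J$ and $0\le2p\le k-1$, define
\[
Q(a)=n^{-p/2}(a^Ta)^p(a^Tu)^{k-1-2p}\,a,\qquad \widetilde Q(a)=\frac1{\sqrt{k!}}\E_{a'\sim\cN(0,I_n)}Q(a+\mathrm ia').
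\]
Thus $\widetilde Q=Q^{(k)}/\sqrt{k!}$. A \emph{move} $(j,k,p)$ on a batch $I$ computes
\[
W=\sum_{i\in I}\frac{b_i}{\|b\|_2}\,\widetilde Q(\Phi_i)
\]
and replaces $u$ by the direction of $W$. A \emph{projected move} has $p=0$ and uses the direction of $\Pi_\cS W$ instead.

A \emph{branch} fixes $\tau,w$ and a starting point in $\{e_1,\dots,e_n\}$. On each batch in turn it makes a move, makes a projected move, or does nothing. On the last batch it must make a projected move. Branches that divide by zero are dropped. There are at most $(mn)^C$ branches. The algorithm runs all of them and returns the direction of the longest final vector $\Pi_\cS W$.

\textbf{Step 2: One move.}
Condition on the $g_i$, the labels and the batches. Except with negligible probability, $\max_i|g_i|\le\ell$. The vectors $\Phi_i-g_i\xs$ are still independent standard Gaussians in the orthogonal complement of $\xs$. Those in the current batch are independent of the current $u$. Since $\E[\widetilde Q(\Phi_i)\mid g_i]=h_k(g_i)Q(\xs)$, we have $W=\theta\xs+\nu$, where $\nu$ is centered and
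\begin{equation}\label{theta}
\theta=\Theta\,n^{-p/2}\ip u\xs^{k-1-2p},\qquad\Theta=\sum_{i\in I}\frac{b_i}{\|b\|_2}h_k(g_i).
\end{equation}

Let $e$ be a unit vector. The form $\ip Qe$ is given by a tensor of Frobenius norm one, so $\E\ip{\widetilde Q(a)}e^2\le1$ for a standard Gaussian $a$. Expanding in Hermite polynomials of $g_i$ gives
$\E[\ip{\widetilde Q(\Phi_i)}e^2\mid g_i]\le\sum_{l\le k}h_l(g_i)^2\le\ell^C$.
Hence $\E\ip\nu e^2\le\ell^C$. By Fact~\ref{hyper}, except with negligible probability,
\begin{equation}\label{noise}
\|\nu\|_2\le\ell^C\sqrt n,\qquad\|\Pi_{\operatorname{span}(u,\xs)}\nu\|_2\le\ell^C.
\end{equation}

If $p=0$, then $\widetilde Q(a)$ equals $k^{-1/2}h_{k-1}(\ip au)a$ plus a multiple of $u$. Condition also on the numbers $\ip{\Phi_i}u$, which lie in $[-2\ell,2\ell]$ except with negligible probability. The part of $\nu$ orthogonal to $u$ and $\xs$ is then centered Gaussian, with covariance at most $\ell^CI_n$. By Gaussian concentration and \eqref{noise}, again except with negligible probability,
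\[
\ip\nu h\le\Upsilon\|h\|_2\quad\text{for all }h\in\cS-\cS,\qquad\Upsilon:=\ell^C\sqrt s.
\]
The vector $h=\Pi_\cS W-\theta\xs$ satisfies $\|h\|_2^2\le2\ip\nu h$, because $\theta\xs\in\cS$. Therefore
\begin{equation}\label{projerr}
\|\Pi_\cS W-\theta\xs\|_2\le2\Upsilon .
\end{equation}
By a union bound, \eqref{noise} holds for all moves, and \eqref{projerr} for all projected moves, of all branches.

\textbf{Step 3: A successful branch.}
Take $\tau,w$ from Lemma~\ref{lem:labels}. With probability $1-C/\ell$, its conclusion holds on every batch. Write $\rho=\ip u\xs^2$ for the current overlap. For $(j,k)\in\cA_0$, call $\lambda=m\delta^jn^{-p}\rho^{k-1-2p}$ the \emph{strength} of the move. If $\lambda\ge\ell^{C_1}$, then \eqref{theta} gives $\theta^2\ge\ell^{-C_1}\lambda$. For $C_0$ large and $\rho\ge1/n$, it follows from \eqref{noise} and \eqref{projerr} that:
\begin{enumerate}
\item[(i)] a move of strength at least $\Gamma n\rho$ gives an overlap of at least $\min(1/2,e^2\rho)$;
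\item[(ii)] a projected move of strength at least $\Gamma s$ gives an overlap of at least $1/2$.
\end{enumerate}
Start at the largest coordinate of $\xs$. Then $\rho\ge1/n$, and $\rho\ge1/s$ in the sparse case. Let $(j_0,k_0)$ attain the maximum in \eqref{Gamma}. The best move with $p=0$ has strength
\[
m\Psi(\rho)/\rho\ \ge\ \Gamma N(k_0)\rho^{k_0-1}.
\]
We check that (i) or (ii) is always available.
\begin{itemize}
\item If $d=s^2<n$, then $N(k_0)=s^{k_0}$ and $\rho\ge1/s$, so (ii) applies at once.
\item If $d=n$ and $k_0\le2$, the strength is at least $\Gamma s^{2-k_0}(n\rho)^{k_0-1}\ge\Gamma\min(s,n\rho)$.
\item If $d=n$, $k_0>2$ and $\rho\ge n^{-1/2}$, it is at least $\Gamma n\rho(\sqrt n\rho)^{k_0-2}\ge\Gamma n\rho$.
\item If $d=n$, $k_0>2$ and $\rho<n^{-1/2}$, we use $m\Psi(n^{-1/2})\ge\Gamma$. It gives $(j,k)\in\cA_0$ with $m\delta^j\ge\Gamma n^{k/2}$. With $p=\lfloor(k-1)/2\rfloor$, the strength is at least $\Gamma n\rho$ for even $k$, and at least $\Gamma\sqrt n\ge\Gamma n\rho$ for odd $k$.
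\end{itemize}
So some branch reaches $\rho\ge1/2$ within $\ell/2+2$ batches. Let it wait until the last batch and then use the point of $\cA_0$ with $j=\js$. Its final coefficient $\theta_\star$ satisfies $\theta_\star^2\ge\ell^{-C}m\delta^{\js}\ge64\Upsilon^2$.

\textbf{Step 4: Selection.}
By \eqref{projerr}, the selected branch has a final coefficient with $|\theta|\ge|\theta_\star|-4\Upsilon\ge|\theta_\star|/2$. Its direction is therefore within $4\Upsilon/|\theta|\le8\Upsilon/|\theta_\star|$ of $\pm\xs$. This proves \eqref{rate}. \qed

\subsection{Proof of Theorem \ref{thm:stat}}

Only the way of reaching overlap $1/2$ changes. By Sudakov's inequality \cite{Ver}, the unit vectors of $\cS$ have a $1/4$-net of size at most $e^{Cs\ell}$. Let $\bar h_k=h_k\mathbf 1_{[-2\ell,2\ell]}$, and let $I$ be the first batch. For each $(\tau,w,j,k)$, maximize $|X(u)|$ over the net, where
\[
X(u)=\sum_{i\in I}\frac{b_i}{\|b\|_2}\bar h_k(\ip{\Phi_i}u).
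\]
Condition as in Step 2. The mean of $X(u)$ is $\Theta\ip u\xs^k+\ngl$. By Hoeffding's inequality and a union bound, all deviations from the mean are at most $\ell^C\sqrt s$, except with negligible probability.

For the parameters of Lemma~\ref{lem:labels} and the point $(\js,k)\in\cA_0$, we have $|\Theta|\ge\ell^{(C_0-C_1)/2}\sqrt s$. Some point of the net has $\ip u\xs\ge31/32$. So, for $C_0$ large, the maximizer has overlap at least $1/2$. Now make all projected moves on the last batch from all the maximizers, and apply Step 4. \qed

\subsection{Proof of Theorem \ref{thm:low}}

Write $x=\xs$. The law of $y$ does not depend on $x$.

\textbf{Step 1: Part (a).}
Comparing the law of $(\Phi,y)$ given $x$ with the product of its marginals, and then using the chain rule and independence, we bound the mutual information:
\[
I(x;\Phi,y)\le I(g_1,\dots,g_m;y)\le\sum_iI\big(g_i;y\mid(g_l,\xi_l)_{l\ne i}\big).
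\]
Given the other pairs, $y$ is equivalent to $\xi_iPe_i+\sigma P\eta$. Since $\|Pe_i\|_2/\sigma=\sqrt\delta/\sigma_0$, a sufficient statistic is $\sqrt\delta\,\xi_i/\sigma_0+\eta_0$. Apply Lemma~\ref{lem:block} to a block of size one, with $\rho=1$. As relative entropy is at most the $\chi^2$ divergence, $I(x;\Phi,y)\le Cm\delta^{\js}$.

For two independent draws from the prior, $\ip x{x'}$ is conditionally a Rademacher sum of variance at most $1/s$, so $\E e^{s\ip x{x'}^2/4}\le\sqrt2$. Now let $x'$ be drawn from the posterior. The Donsker--Varadhan inequality and data processing give
\[
\E\big\|\E[xx^T\mid\Phi,y]\big\|_F^2=\E\ip x{x'}^2\le\frac4s\big(I(x;\Phi,y)+1\big).
\]
The smallest mean squared error is one minus the left side. This proves (a).

\textbf{Step 2: A dual certificate.}
For (b), we adapt the cumulant bound of Schramm and Wein \cite{SW}, in the dual form suggested by \cite{SoW}. Observing $y$ amounts to observing $B$ independent copies $Y_1,\dots,Y_B$ of the variable in Lemma~\ref{lem:block}. Condition on them; this leaves the law of $x$ unchanged. Given $x$, the row blocks $\Phi_{[t]}$, $t\le B$, are independent, with densities $R_t=R_{Y_t}(\Phi_{[t]}x)$ relative to the Gaussian measure.

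Write a multi-index as $\alpha=(\alpha_t)_{t\le B}$, and let $\supp\alpha=\{t:\alpha_t\ne0\}$. Put $\mu_{\alpha_t}(x)=\E[H_{\alpha_t}(\Phi_{[t]})\mid x]$. Define the matrices
\[
\kappa_\beta=\kappa\big(xx^T,(\mu_{\beta_t}(x))_{t\in\supp\beta}\big),\qquad
\Xi=\sum_{|\beta|\le D}\kappa_\beta\prod_{t\in\supp\beta}\frac{H_{\beta_t}(\Phi_{[t]})}{R_t}.
\]
The factor $1/R_t$ restores the Gaussian measure on block $t$. For $|\alpha|\le D$, orthonormality and the moment--cumulant recursion therefore give
\[
\E[\Xi H_\alpha]=\sum_{A\subset\supp\alpha}\kappa_{\alpha|_A}\,\E\prod_{t\notin A}\mu_{\alpha_t}(x)=\E\Big[xx^T\prod_t\mu_{\alpha_t}(x)\Big]=\E[xx^TH_\alpha].
\]
Hence $\E\ip F{xx^T}=\E\ip F\Xi$, and so
\begin{equation}\label{dual}
\E\|F-xx^T\|_F^2\ge1-\E\|\Xi\|_F^2 .
\end{equation}

\textbf{Step 3: The norm of the certificate.}
Given $x$, terms of $\Xi$ with different supports are orthogonal. Fix an entry and a nonempty support $A$. Write the corresponding numerator as $\sum_{K\ge1}X^{(K)}$, whose square is at most $\sum_K2^K(X^{(K)})^2$. Under the Gaussian measure, Cauchy--Schwarz and Fact~\ref{hyper} bound the integral of $(X^{(K)})^2/\prod_{t\in A}R_t$ by $3^K\|X^{(K)}\|_{L^2}^2\prod_{t\in A}\chi(Y_t)$. Thus
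\[
\E\|\Xi\|_F^2\le\sum_{|\beta|\le D}6^{|\beta|}\|\kappa_\beta\|_F^2\prod_{t\in\supp\beta}\chi(Y_t).
\]
By Mehler's formula, $\sum_{|\alpha_t|=k}\mu_{\alpha_t}(x)\mu_{\alpha_t}(x')=\Lambda_k(Y_t)\ip x{x'}^k$. So $(\mu_{\alpha_t}(x))_{|\alpha_t|=k}$ is the image of $\sqrt{\Lambda_k(Y_t)}\,x^{\otimes k}$ under a linear isometry. Put $N_k=B\,\E[\chi(Y)\Lambda_k(Y)]$. Using the multilinearity of cumulants and then averaging over the $Y_t$, we obtain
\begin{equation}\label{sum}
\E\|\Xi\|_F^2\le\frac1d+\sum_{K=1}^D\ \sum_{p\ge1}\ \sum_{k_1+\dots+k_p=K}6^K\,\|\kappa(x^{\otimes2},x^{\otimes k_1},\dots,x^{\otimes k_p})\|_F^2\prod_{i=1}^pN_{k_i},
\end{equation}
where all $k_i\ge1$. The term $1/d=\|\E xx^T\|_F^2$ comes from $\beta=0$.

\textbf{Step 4: The polygon.}
We have $N(k)=\max\{d\rho^{2-k}:d^{-1/2}\le\rho\le s/d\}$. The logarithm of $m\delta^j\rho^{k-2}/d$ is affine in $(j,k)$ and affine in $\log\rho$. The minimax theorem, applied on $\conv(\cA_0)$, gives a $\rho$ in this interval with
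\[
m\Psi(\rho)=\Gamma d\rho^2 .
\]
Let $M=24(3D)^{12}$. If $M\rho>1$, then $m\delta^{\js}=m\Psi(1)\le M^J\Gamma d\rho^2\le M^J\Gamma s$, and (b) follows from (a). Otherwise, Lemma~\ref{lem:block} at $M\rho$ gives
\[
N_k\le\epsilon\,d\rho^2(M\rho)^{-k},\qquad\epsilon=CM^J\Gamma .
\]
We may assume $\epsilon\le1$, since (b) is trivial otherwise. Insert this bound and Lemma~\ref{lem:cum} into \eqref{sum}. As $K$ has at most $2^K$ compositions,
\[
\E\|\Xi\|_F^2\le\frac1d+\epsilon\rho^2\sum_{K\ge1}\Big(\frac{12(3D)^{12}}M\Big)^K\le\frac1s+\epsilon .
\]
Together with \eqref{dual}, this proves (b). \qed

\section{Conclusion}

A convex corruption that leaves a fraction $\delta$ of the measurements to a linear statistic leaves, up to logarithmic factors, at least a fraction $\delta^j$ to the $j$th power of the output. In the worst case it leaves no more. This determines when a signal can be recovered from model \eqref{model} and, within the low-degree framework, when it can be recovered efficiently. It remains open to remove the logarithmic factors, to find the thresholds of each individual corruption set, and to treat corruptions that depend on $\Phi$ in a general way.

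\appendices

\section{Proof of Lemma \ref{lem:labels}}\label{app:labels}

We may assume that $\ell$ is large. The constants $C$ below do not depend on $C_1$.

\textbf{Step 1: Choice of scales.}
Let $V(\tau)=\E\dist^2(\vs+\xi+\tau z,\cV)$, and let $V_0(\tau)$ be the same quantity without $\xi$. Jensen's inequality gives $V\ge V_0$. Since $\cV$ is convex and contains $\vs$, the ratio $V_0(\tau)/\tau^2$ is nondecreasing. Also $V(\tau)\le2m\tau^2$ for $\tau\ge\ell^3$.

Choose $\tau$ to maximize $V(\tau)/\tau^4$ among the powers of two that are at least $\ell^3$. For any $\tau_0\ge1$, comparison with a power of two in $[\ell^3\tau_0,2\ell^3\tau_0]$ shows that $V(\tau)/\tau^4\ge V_0(\tau_0)/(4\ell^6\tau_0^4)$. With $q=V(\tau)/(m\tau^2)$, we therefore have
\begin{equation}\label{scales}
\frac q{\tau^2}\ge\frac\delta{4\ell^6},\qquad\frac\delta4\le q\le2,\qquad V(2\tau)\le16V(\tau).
\end{equation}
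Let $w$ be a power of two in $[\ell^2q^{-1/2},2\ell^2q^{-1/2}]$. Since $r\ge\ell^{C_1}$, both $\tau$ and $w$ lie in $[1,m]$.

Put $\zeta=\xi/\tau+z$ and $K=(\cV-\vs)/\tau$, and let $U=\mathrm{Id}-\Pi_K$. Then $b_i^\pm=[U_i(\zeta\mp T_ie_i)]_\pm$. By convexity, $\ip{U(\zeta)}z\le\frac12\dist^2(\zeta+z,K)$. Gaussian integration by parts and \eqref{scales} now give
\begin{equation}\label{energy}
\E\|U(\zeta)\|_2^2=mq,\qquad\E\sum_i\partial_iU_i(\zeta)\le\frac{V(2\tau)}{2\tau^2}\le8mq .
\end{equation}

\textbf{Step 2: Two auxiliary estimates.}
Let $0\le\varphi(t)\le M(1+t^2)$ and $G(t)=\E\varphi(t+z_1)$. Let $A$ and $\vartheta$ be random variables with $\E A^2\le C$ and $|\vartheta|\le1$. They may depend on $\xi_1$. Then
\begin{equation}\label{harnack}
\E[A\,G(\vartheta\xi_1/\tau)]=\big(\E A+O(1/\ell)\big)G(0)+O(Me^{-c\ell^2}).
\end{equation}
Indeed, $G(t)=\E[\varphi(z_1)e^{tz_1-t^2/2}]$, and the exponential is $1+O(1/\ell)$ when $|t|\le\ell^{-2}$ and $|z_1|\le\ell$. The events $|z_1|>\ell$ and $|\xi_1|>\ell$ contribute only the last term, by Cauchy--Schwarz.

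Now let $\varphi$ be $1$-Lipschitz. Apply \eqref{harnack} with $A=\vartheta=1$ to $(\varphi-\E\varphi(z_1))^2$, then the Gaussian Poincar\'e inequality, and then \eqref{harnack} to $\varphi'^2$. This yields
\begin{equation}\label{poincare}
\Var\varphi(\zeta_1)\le2\E\varphi'(\zeta_1)^2+\ngl .
\end{equation}

Let $\E_i$ integrate over the $i$th element $(g_i,\xi_i,z_i,T_i,\mathbf 1_{i\in I})$. Let $A_i$ be $\zeta_i$ or $\mathbf 1_{i\in I}h_k(g_i)$, and let $B_i$ be $U_i(\zeta)$ or $b_i^\pm$. Then $|A_i|\le\ell^C$ except with negligible probability. Moreover, $B_i$ is $1$-Lipschitz in $\zeta$, and $|B_i|\le|U_i(\zeta)|\le\|\zeta\|_2$ by monotonicity. Fact~\ref{stein} and \eqref{poincare} give
\begin{equation}\label{var}
\E\Big(\sum_i\big(A_iB_i-\E_i[A_iB_i]\big)\Big)^2\le\ell^C\sum_i\E\big(B_i^2+\|\nabla_\zeta B_i\|_2^2\big)+\ngl .
\end{equation}

\textbf{Step 3: The total slope is large.}
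Define the smooth random functions
\[
G_i^\pm(t)=\E_{z_i}\big[U_i(\zeta_1,\dots,\zeta_{i-1},t+z_i,\zeta_{i+1},\dots,\zeta_m)\big]_\pm,\qquad G_i=G_i^+-G_i^- .
\]
They do not depend on the $i$th element. Both $G_i^\pm$ are nonnegative, $G_i^+$ is nondecreasing, and $G_i^-$ is nonincreasing. Conditionally on the other elements, \eqref{harnack} applies to $G_i^\pm$ and to $\pm(G_i^\pm)'$, with a negligible last term. Put
\[
\alpha_i=G_i^+(0)+G_i^-(0),\qquad\beta_i=G_i'(0)\ge0 .
\]
By \eqref{harnack} and \eqref{energy}, $\E\sum_i\alpha_i\le2\E\|U(\zeta)\|_1+\ngl\le3m\sqrt q$. Hence
\begin{equation}\label{alpha}
\E\sum_i\alpha_i/w\le3mq/\ell^2 .
\end{equation}

Let $\vartheta$ be independent and uniform on $[0,1]$. Integration by parts in $z_i$, the identity $\E\xi_i=0$, and \eqref{harnack} give
\[
\E_i[\zeta_iU_i(\zeta)]=\E_iG_i'(\xi_i/\tau)+\tau^{-2}\,\E_i\E_\vartheta[\xi_i^2G_i'(\vartheta\xi_i/\tau)]\le2\beta_i+\ngl .
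\]
By \eqref{var}, \eqref{proj} and \eqref{energy}, the difference $\ip{U(\zeta)}\zeta-\sum_i\E_i[\zeta_iU_i(\zeta)]$ has second moment at most $\ell^Cmq$. The $1$-Lipschitz function $\|U(\zeta)\|_2$ has variance at most $3$, by \eqref{poincare} and the Efron--Stein inequality. Finally, $\ip{U(\zeta)}\zeta\ge\|U(\zeta)\|_2^2$ and $mq\ge\ell^{C_1}/4$. Chebyshev's inequality therefore shows that, with probability $1-C\ell^{-2}$,
\begin{equation}\label{beta}
\sum_i\beta_i\ge mq/4 .
\end{equation}

\textbf{Step 4: The shift turns slope into a $j$th derivative.}
Fix $i$ and write $G=G_i^+$. Define $\cR G(t)=\int_0^\infty G(t-wa)e^{-a}\,da$ and $\bar G=\cR^{j-1}G$. Then
\[
\E_i[h_k(g_i)b_i^+]=\E_i[h_k(g_i)\bar G(\xi_i/\tau)].
\]
Since $(j,k)$ is minimal in $\cA$, we have $\E[h_k(g_i)\xi_i^l]=0$ for $0\le l<j$. Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
\E_i[h_k(g_i)b_i^+]=\frac{\tau^{-j}}{j!}\,\E_i\E_\vartheta\big[h_k(g_i)\,\xi_i^j\,(\partial^j\bar G)(\vartheta\xi_i/\tau)\big],
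\end{equation}
where $\vartheta$ now has density $j(1-t)^{j-1}$ on $[0,1]$.

Integration by parts shows that $w\cR\partial=\mathrm{Id}-\cR$. Hence $w^{j-1}\partial^j\bar G=(\mathrm{Id}-\cR)^{j-1}G'$. For $l\ge1$, a sum of $l$ independent exponential variables of mean $w$ has density at most $1/w$. As $G$ is nonnegative and nondecreasing,
\begin{equation}\label{mono}
0\le\cR^lG'(t)\le\frac1w\int_{-\infty}^tG'\le\frac{G(t)}w .
\end{equation}
Expanding the binomial gives the key estimate
\[
\big|w^{j-1}\partial^j\bar G(t)-G'(t)\big|\le2^{j-1}G(t)/w\qquad\text{for all }t .
\]
Insert this into \eqref{taylor} and apply \eqref{harnack}. The same argument applies to $b_i^-$, with $G(t)=G_i^-(-t)$ and with $-\xi_i$ in place of $\xi_i$. It produces a factor $(-1)^j$, which cancels the one in \eqref{labels}. Adding the two parts, we get
\[
\E_i[h_k(g_i)b_i]=\frac{\tau^{-j}w^{1-j}}{j!}\Big[\big(c_{jk}+O(1/\ell)\big)\beta_i+O(\alpha_i/w)\Big]+\ngl .
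\]
Now use \eqref{beta}, Markov's inequality with \eqref{alpha}, and \eqref{scales}. With probability $1-C\ell^{-2}$,
\begin{equation}\label{mean}
\Big|\sum_i\E_i[\mathbf 1_{i\in I}h_k(g_i)b_i]\Big|\ge\frac c\ell\,mq\,\tau^{-j}w^{1-j}\ge\ell^{-C}m\sqrt q\,\Big(\frac q{\tau^2}\Big)^{j/2}\ge\ell^{-C}\sqrt{mq}\,\sqrt{m\delta^j}.
\end{equation}

\textbf{Step 5: Fluctuations.}
Monotonicity gives $b_i^\pm\le[U_i(\zeta)]_\pm$, so $\E\|b\|_2^2\le mq$. By \eqref{proj},
\[
\|\nabla_\zeta b_i^\pm\|_2^2\le\big|\partial_i[U_i]_\pm\big|(\zeta\mp T_ie_i).
\]
If $j=1$, the expectations of the right side sum to at most $8mq$, by \eqref{energy}. If $j\ge2$, averaging over $T_i$ as in \eqref{mono} bounds the right side by $[U_i(\zeta)]_\pm/w$. The expectations then sum to at most $m\sqrt q/w\le mq$.

In both cases \eqref{var} and Chebyshev's inequality show that, with probability $1-C\ell^{-2}$, the sum $\sum_{i\in I}b_ih_k(g_i)$ is within $\ell^C\sqrt{mq}$ of the sum in \eqref{mean}. For $m\delta^j\ge\ell^{C_1}$ and $C_1$ large, this error is less than half of the lower bound in \eqref{mean}. Finally, $\|b\|_2\le\ell\sqrt{mq}$ with probability at least $1-\ell^{-2}$. The lemma follows. \qed

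\section{Proof of Lemma \ref{lem:block}}\label{app:block}

\textbf{Step 1: Reduction to moments.}
For $y\in\R$, let $A_y=\E[e^{yS-S^2/2}\mid g_1,\dots,g_L]$. Let $\phi$ be the standard normal density and $p_Y$ the density of $Y$. Bayes' rule gives $R_y=\phi(y)A_y/p_Y(y)$. The factors $p_Y$ cancel, and
\[
\E[\chi(Y)\Lambda_k(Y)]=\sum_{|\alpha|=k}\int\|1/A_y\|_{L^2}\,a_\alpha(y)^2\,\phi(y)\,dy,
\]
where
\[
a_\alpha(y)=\E[H_\alpha e^{yS-S^2/2}]=\sum_{l\ge0}\frac{\E[H_\alpha S^l]}{\sqrt{l!}}\,h_l(y).
\]
Since $L\delta\le1$, the sub-Gaussian norm of $S$ is at most an absolute multiple of $\psi/\sigma_0$. For $\sigma_0$ large, Jensen's inequality gives
\[
\|1/A_y\|_{L^2}^2\le\E e^{-2yS+S^2}\le e^{y^2/4}\,\E e^{5S^2}\le2e^{y^2/4},
\]
which is integrable against $\phi$. By Cauchy--Schwarz and Fact~\ref{hyper}, the term with index $\alpha$ is at most
\[
C\|a_\alpha\|_{L^4}^2\le C\sum_l\frac{3^l}{l!}\big(\E[H_\alpha S^l]\big)^2=C\,\E_Z\big|\E[H_\alpha e^{\sqrt3ZS}]\big|^2 .
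\]
Here $Z$ is an independent standard complex Gaussian variable, so that $\E[Z^l\bar Z^{l'}]=l!\,\mathbf 1_{l=l'}$.

\textbf{Step 2: Factorization.}
Fix $Z$ and put $t=\sqrt{3\delta}\,Z/\sigma_0$. Let $\gamma_k=\E[h_k(g_1)e^{t\xi_1}]$ and $X=\sum_{k\ge1}\rho^k|\gamma_k|^2$. By independence and Parseval's identity,
\[
\sum_{|\alpha|\ge1}\rho^{|\alpha|}\big|\E[H_\alpha e^{\sqrt3ZS}]\big|^2=(|\gamma_0|^2+X)^L-|\gamma_0|^{2L}\le LX\big(\E|e^{t\xi_1}|^2\big)^{L-1}\le LXe^{|Z|^2/4}.
\]
The last step uses that $\xi_1$ is centered and sub-Gaussian, that $L\delta\le1$, and that $\sigma_0$ is large.

For $k\ge1$ we have $\gamma_k=\sum_{j\ge1}c_{jk}t^j/j!$, so $|\gamma_k|^2\le\sum_{j\ge1}2^j|t|^{2j}c_{jk}^2/(j!)^2$. Whenever $c_{jk}\ne0$, we have $\delta^j\rho^k\le\Psi(\rho)$. Bessel's inequality gives $\sum_kc_{jk}^2\le\E\xi_1^{2j}\le2\psi^{2j}j!$. Therefore
\[
X\le2\Psi(\rho)\exp\big(6\psi^2|Z|^2/\sigma_0^2\big)\le2\Psi(\rho)e^{|Z|^2/4}.
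\]
Since $\E e^{|Z|^2/2}=2$, averaging over $Z$ proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{FM} R.~Foygel and L.~Mackey, ``Corrupted sensing: Novel guarantees for separating structured signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{MT} M.~B. McCoy and J.~A. Tropp, ``Sharp recovery bounds for convex demixing, with applications,'' \emph{Found. Comput. Math.}, vol.~14, 2014.
\bibitem{ALMT} D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.
\bibitem{PV} Y.~Plan and R.~Vershynin, ``The generalized Lasso with non-linear observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.
\bibitem{SCL} Z.~Sun, W.~Cui, and Y.~Liu, ``Recovery of structured signals from corrupted non-linear measurements,'' arXiv:1901.08349, 2019.
\bibitem{DH} R.~Dudeja and D.~Hsu, ``Learning single-index models in Gaussian space,'' in \emph{Proc. COLT}, 2018.
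\bibitem{BGJ} G.~Ben~Arous, R.~Gheissari, and A.~Jagannath, ``Online stochastic gradient descent on non-convex losses from high-dimensional inference,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{DLS} A.~Damian, J.~D. Lee, and M.~Soltanolkotabi, ``Neural networks can learn representations with gradient descent,'' in \emph{Proc. COLT}, 2022.
\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna, ``Computational-statistical gaps in Gaussian single-index models,'' arXiv:2403.05529, 2024.
\bibitem{TR} C.~Thrampoulidis and A.~S. Rawat, ``Lifting high-dimensional nonlinear models with Gaussian regressors,'' arXiv:1712.03638, 2017.
\bibitem{CWLYW} S.~Chen, B.~Wu, M.~Lu, Z.~Yang, and T.~Wang, ``Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model,'' arXiv:2606.15219.
\bibitem{LOSW} J.~D. Lee, K.~Oko, T.~Suzuki, and D.~Wu, ``Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit,'' in \emph{Proc. NeurIPS}, 2024.
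\bibitem{TME} K.~C. Tsiolis, A.~Mousavi-Hosseini, and M.~A. Erdogdu, ``From information to generative exponent: Learning rate induces phase transitions in SGD,'' arXiv:2510.21020, 2025.
\bibitem{DKLM} L.~Defilippis, F.~Krzakala, B.~Loureiro, and A.~Maillard, ``A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models,'' arXiv:2603.17896, 2026.
\bibitem{GJ} M.~Genzel and P.~Jung, ``Recovering structured data from superimposed non-linear measurements,'' arXiv:1708.07451, 2017.
\bibitem{DCB} S.~Das, S.~Chatterjee, and J.~Batra, ``Convex basins in single-index model loss landscapes: Applications to robust recovery under strong adversarial corruption,'' arXiv:2605.29497, 2026.
\bibitem{Janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.
\bibitem{BZ} P.~C. Bellec and C.-H. Zhang, ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Statist.}, vol.~49, 2021.
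\bibitem{SW} T.~Schramm and A.~S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{DNS} T.~d'Orsi, G.~Novikov, and D.~Steurer, ``Consistent regression when oblivious outliers overwhelm,'' in \emph{Proc. ICML}, 2021.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{HSSS} S.~B. Hopkins, T.~Schramm, J.~Shi, and D.~Steurer, ``Fast spectral algorithms from sum-of-squares proofs: Tensor decomposition and planted sparse vectors,'' in \emph{Proc. STOC}, 2016.
\bibitem{PVY} Y.~Plan, R.~Vershynin, and E.~Yudovina, ``High-dimensional estimation with geometric constraints,'' \emph{Inf. Inference}, vol.~6, 2017.
\bibitem{SoW} Y.~Sohn and A.~S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' in \emph{Proc. STOC}, 2025.
\end{thebibliography}

\end{document}
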